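\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Fsm}{\mathcal{F}_{smooth}}

\title{The Computational Threshold for Smooth Non-Convex Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard example in which sampling is faster than optimization is an $L$-smooth function on $\R^d$ that is strongly convex outside a ball of radius $R$. The usual bound on the cost of sampling is exponential in $LR^2$. We show that for $LR^2\le 4d$ the true cost, up to polynomial factors, is $\exp(\Theta((\sqrt L R-\sqrt d)_+^2))$. Sampling thus takes polynomial time all the way to $LR^2=d$. Just past this point it is NP-hard, even for functions on which every step of gradient descent halves the distance to the minimizer. We locate the threshold when the ball is replaced by any convex body: it is the point at which a Gaussian of covariance $I/L$ first fits inside the body. We also show that the family of all $1$-smooth functions on the unit ball has a sharp threshold, at inverse temperature $d/2$.
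\end{abstract}

\section{Introduction}

A function $f$ on a set $\mathcal X\subseteq\R^d$ gives rise to two computational tasks:
\begin{description}
\item[Optimization:] Find a point of $\mathcal X$ at which $f$ is nearly minimal.
\item[Sampling:] Draw a point from a distribution close to $\mu_f(x)\propto\exp(-f(x))$.
\end{description}
Both take polynomial time in the convex case. Ma, Chen, Jin, Flammarion and Jordan~\cite{Ma} showed that they come apart once $f$ may be non-convex in a bounded region. They considered $L$-smooth functions with $\nabla f(0)=0$ that are $m$-strongly convex outside the ball of radius $R$. Optimizing these takes a number of queries exponential in $d$, while Langevin dynamics samples in time $\exp(O(LR^2))\cdot\poly(d,L/m)$. Talwar~\cite{Talwar} then showed that either task can be NP-hard while the other is easy. He also built a family of functions whose sampling complexity jumps at a critical temperature.

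Talwar's family encodes the hard-core model on a graph and inherits its threshold from that model. This leaves open what happens for the families that are used to analyze sampling algorithms, which are defined only by bounds on derivatives. {\em How much non-convexity can an efficient sampler tolerate? Does it help if $f$ is very easy to optimize?} We answer both questions.

We first allow the non-convex region to be an arbitrary convex body $K$. Rescale so that $L=1$, and write $\kappa=L/m$. Let $Z$ be a standard Gaussian vector, and let $\sigma_K$ be the signed distance to the boundary of $K$, taken to be negative inside $K$. Define the {\em Gaussian depth} of $K$ as
\[
w(K)=-\min_{b\in\R^d}\E\,\sigma_K(b+Z).
\]
It is positive when some translate of the Gaussian fits inside $K$, and negative when every translate sticks out. We show that if $w(K)\le-7-4\sqrt{\ln\kappa}$, then $\mu_f$ has Poincar\'e constant at most $2\kappa$ (Theorem~\ref{thm:fast}). This is only twice the bound for strongly convex functions, and sampling takes polynomial time. If $w(K)$ exceeds a constant, then every sampler needs $\exp(\Omega(\min\{w(K)^2,d\}))$ queries (Theorem~\ref{thm:hard}). For example, when $K$ is a ball in a norm $\|\cdot\|_*$, the critical radius is $\E\|Z\|_*$.

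The reason for the upper bound is that smoothness limits how tightly a distribution can concentrate. We prove that any distribution which is nearly stationary for Langevin dynamics is at least as spread out as a standard Gaussian, up to a small error, as measured by every convex Lipschitz function. If the Gaussian does not fit in $K$, the dynamics cannot stay in $K$ long enough for the negative curvature there to matter.

The functions in the lower bound are very easy to optimize. They have a single stationary point, and from {\em every} starting point a step of gradient descent halves the distance to it. Such a guarantee therefore does not move the threshold for sampling.

We next determine the complexity of the family of Ma et al. For $\kappa\ge2$ and $LR^2\le4d$ it is
\[
\exp\Big(\Theta\big((\sqrt L\,R-\sqrt d)_+^2\big)\Big),
\]
up to factors polynomial in $d$ and $\kappa$, with absolute constants in the exponent (Theorem~\ref{thm:ball}). The bound of~\cite{Ma} is polynomial for $LR^2=O(\ln d)$, and work of Monmarch\'e~\cite{Monmarche} extends the polynomial range to a small, $\kappa$-dependent multiple of $d$. Our result shows that for fixed $\kappa$ the polynomial range is exactly $LR^2\le d+O(\sqrt{d\ln d})$. Sampling is NP-hard once $LR^2\ge d+d^{1/2+\alpha}$, for any $\alpha>0$.

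Our last result concerns the family of all $1$-smooth functions on the unit ball, sampled at inverse temperature $\lambda$. Smooth functions are the motivating Bayesian example in~\cite{Talwar}, where $\lambda$ is the number of observations. We show that this family has a sharp threshold at $\lambda=d/2$, and that it obeys the same law with $2\lambda$ in place of $LR^2$ (Theorem~\ref{thm:smooth}).

Two things are left open. We do not determine the constants in the exponents. For a general body $K$ we locate the threshold, but we prove a matching upper bound above it only for the family of Ma et al.

Section~\ref{sec:prelims} fixes notation and recalls two known samplers. Sections~\ref{sec:fast} and~\ref{sec:hard} treat the two sides of the threshold for a general convex body. Section~\ref{sec:ball} gives the tight bounds for a ball, and Section~\ref{sec:smooth} gives the threshold in $\lambda$. Section~\ref{sec:related} discusses related work. Some calculations are deferred to the Appendix.

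\section{Preliminaries}
\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm, $B_d(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$. Throughout, $d\ge4$. A function is {\em $1$-smooth} if its gradient is $1$-Lipschitz. Its Hessian then exists almost everywhere, and all bounds on Hessians are meant almost everywhere. An $L$-smooth function becomes $1$-smooth when lengths are multiplied by $\sqrt L$, so we take $L=1$.

For a convex body $K$ and $\kapp\ge1$, we study three families.
\begin{description}
\item[$\Fam(K,\kappa)$:] The $1$-smooth functions $f:\R^d\to\R$ with $\nabla^2f\succeq I/\kappa$ outside $K$.
\item[$\Ma(R,\kappa)$:] The family of~\cite{Ma}. It consists of the $1$-smooth functions $f:\R^d\to\R$ with $\nabla f(0)=0$ and
\begin{equation}\label{eq:tangent}
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2\kappa}\|x'-x\|^2\qquad\text{whenever }\|x\|,\|x'\|\ge R.
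\end{equation}
It is contained in $\Fam(B_d(0,R),\kappa)$.
\item[$\Fsm$:] All $1$-smooth functions on $B_d(0,1)$. Here the target is $\mu_{\lambda f}$.
\end{description}
We call $f$ {\em contracting} if there are a step size $s>0$ and a point $x^\star$ such that
\[
\|x-s\nabla f(x)-x^\star\|\le\tfrac12\|x-x^\star\|\qquad\text{for all $x$ in the domain.}
\]
Then $x^\star$ is the global minimizer and the only stationary point.

The signed distance can be written as $\sigma_K(x)=\max_{\|\omega\|=1}\min_{x'\in K}\langle\omega,x-x'\rangle$, so it is convex and $1$-Lipschitz. For a ball we have $w(B_d(0,R))=R-\E\|Z\|\ge R-\sqrt d$. We use Gaussian concentration freely: a $1$-Lipschitz function of $Z$ has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

An {\em $\eta$-sampler} outputs a point whose law is within total variation distance $\eta$ of the target. As in~\cite{Talwar}, our algorithms use real arithmetic. They query only $f$ and $\nabla f$. Our lower bounds hold for randomized algorithms, even if a query returns all derivatives that exist at the queried point.

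The {\em Poincar\'e constant} $C_P(\mu)$ is the least $C$ such that $\mathrm{Var}_\mu(g)\le C\int\|\nabla g\|^2\ud\mu$ for all smooth, compactly supported $g$. If $f$ is $(1/\kappa)$-strongly convex, then $C_P(\mu_f)\le\kappa$~\cite{BGL}. We use two known algorithms.

\begin{fact}[Proximal Sampler~\cite{LST,CCSW}]\label{fact:prox}
Let $f$ be $1$-smooth on $\R^d$, with $C_P(\mu_f)\le C$. Given a draw from a law whose density with respect to $\mu_f$ is at most $e^{B}$, one can $\eta$-sample from $\mu_f$ in time $(1+C)\cdot\poly(d,B,\ln\frac1\eta)$.
\end{fact}

\begin{fact}[Log-Concave Sampling~\cite{LV}]\label{fact:lv}
Let $f$ be convex on a Euclidean ball, with $\max f-\min f\le B$ and $B\ge2$. One can $\eta$-sample from $\mu_f$ in time $\poly(d,\ln B,\ln\frac1\eta)$.
\end{fact}

The next two estimates are proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:start}
Let $f\in\Fam(K,\kappa)$, with $K\subseteq B_d(0,R)$ and $\|\nabla f(0)\|\le R$. The density of $N(-\nabla f(0),I)$ with respect to $\mu_f$ is at most $e^{7\kappa R^2}(4\kappa)^{d/2}$.
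\end{lemma}

\begin{lemma}\label{lem:chi}
Let $h(r)=r^{d-1}e^{-r^2/2}$. For every $r>0$, we have $\int_0^rh\le3h(r)\exp\big((r-\sqrt{d-1})_+^2\big)$.
\end{lemma}

\section{Fast Sampling Below the Threshold}
\label{sec:fast}

\begin{theorem}[Fast Sampling]\label{thm:fast}
Let $K$ be a convex body with $w(K)\le-7-4\sqrt{\ln\kappa}$. Every $f\in\Fam(K,\kappa)$ satisfies $C_P(\mu_f)\le2\kappa$. If $K\subseteq B_d(0,R)$ and $\|\nabla f(0)\|\le R$, one can $\eta$-sample from $\mu_f$ in time $\poly(d,\kappa,R,\ln\frac1\eta)$.
\end{theorem}

The main step is the following inequality, which assumes no convexity of $f$. The quantity $\int\|\nabla u\|^2\ud\mu_f$ measures how far the distribution $u^2\mu_f$ is from being stationary.

\begin{lemma}[Gaussian Domination]\label{lem:domination}
Let $f$ be infinitely differentiable, with $\nabla^2f\preceq I$ and $\int e^{-f}<\infty$. Let $u$ be a compactly supported Lipschitz function such that $\nu=u^2\mu_f$ is a probability measure, and let $b$ be the mean of $\nu$. For every convex $1$-Lipschitz function $\phi$,
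\[
\E\,\phi(b+Z)\le\int\phi\ud\nu+3\Big(\int\|\nabla u\|^2\ud\mu_f\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $s=2\nabla u/u$, which is defined $\nu$-almost everywhere, and let $J=\int\|s\|^2\ud\nu\le4\int\|\nabla u\|^2\ud\mu_f$. We run stochastic localization~\cite{Eldan,LeeV} from $\nu$. This gives random probability measures
\[
\nu_t\propto\exp\big(\langle\xi_t,x\rangle-t\|x\|^2/2\big)\,\nu,\qquad t\ge0,
\]
adapted to a Brownian motion $W_t$, with $\E\nu_t=\nu$. The mean $b_t$ and covariance matrix $A_t$ of $\nu_t$ satisfy $b_t=b+\int_0^tA_r\ud W_r$, and $b_t$ converges in $L^2$ to a random vector $b_\infty$ with law $\nu$. For a standard Gaussian, $A_t$ would equal $I/(1+t)$. We first show that our $A_t$ is not much smaller.

Fix $t$ and put $\ell=1+t$. Then $\nu_t\propto u^2e^{-V}$ for an infinitely differentiable $V$ with $\nabla^2V\preceq\ell I$. Let $e$ be a unit eigenvector of $A_t$, with eigenvalue $a$. The derivative of the log-density of $\nu_t$ in direction $e$ is $S=\langle s,e\rangle-\partial_eV$. Integration by parts gives $\int Sg\ud\nu_t=-\int\partial_eg\ud\nu_t$ for smooth $g$. Let $j$ and $\alpha$ be the $L^2(\nu_t)$ norms of $S$ and $\langle s,e\rangle$. Taking $g=-\partial_eV$, we get
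\[
j^2=\int S\langle s,e\rangle\ud\nu_t+\int\partial_e^2V\ud\nu_t\le j\alpha+\ell,
\]
so $j\le\alpha+\sqrt\ell$. Taking $g=\langle x-b_t,e\rangle$ and applying Cauchy--Schwarz, we get $1\le j\sqrt a$. Hence
\[
a\ge(\sqrt\ell+\alpha)^{-2}\ge\frac1\ell-\frac{2\alpha}{\ell^{3/2}}.
\]
Let $D_t$ be the positive part of the symmetric matrix $I/(1+t)-A_t$. Summing over an eigenbasis gives $\|D_t\|_F^2\le4(1+t)^{-3}\int\|s\|^2\ud\nu_t$. Since $\E\nu_t=\nu$, the martingale $N_t=\int_0^tD_r\ud W_r$ satisfies
\[
\E\|N_\infty\|^2\le4J\int_0^\infty(1+t)^{-3}\ud t=2J.
\]

We next compare $Y_t=b_t+N_t$ with a Gaussian. This is an $L^2$-bounded martingale whose diffusion matrix $A_t+D_t$ is symmetric, with all eigenvalues at least $1/(1+t)$. The function $\Phi(t,x)=\E\,\phi(x+Z/\sqrt{1+t})$ is convex and $1$-Lipschitz in $x$, and $\partial_t\Phi=-\frac12(1+t)^{-2}\,\mathrm{tr}\,\nabla^2\Phi$. By It\^o's formula, $\Phi(t,Y_t)$ has drift
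\[
\tfrac12\,\mathrm{tr}\Big[\big((A_t+D_t)^2-(1+t)^{-2}I\big)\nabla^2\Phi\Big]\ge0,
\]
so it is a submartingale. Letting $t\to\infty$, we obtain
\[
\E\,\phi(b+Z)=\Phi(0,b)\le\E\,\phi(b_\infty+N_\infty)\le\int\phi\ud\nu+\sqrt{2J}.
\]
This proves the lemma, as $\sqrt8\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Convolving $f$ with a symmetric mollifier of radius $r\le1$ changes $f$ by at most $r^2/2$. It replaces $K$ by $K+B_d(0,r)$, whose Gaussian depth is $w(K)+r$. As we can let $r\to0$ at the end, we may assume that $f$ is infinitely differentiable and that $D=-w(K)\ge6+4\sqrt{\ln\kappa}$. Write $\mu=\mu_f$ and $\sigma=\sigma_K$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm.

Lemma~\ref{lem:domination} with $\phi=\sigma$ shows that every compactly supported Lipschitz function $u$ satisfies
\begin{equation}\label{eq:uncertainty}
\int(D-\sigma)u^2\ud\mu\le3\|u\|_\mu\|\nabla u\|_\mu.
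\end{equation}
Given a smooth, compactly supported $v$, we apply this to $u=v\exp(-D\sigma_+/12)$. We have $\|\nabla u\|_\mu\le\|\nabla v\|_\mu+\frac D{12}\|u\|_\mu$, so the right side of~\eqref{eq:uncertainty} is at most $\frac D2\|u\|_\mu^2+\frac9D\|\nabla v\|_\mu^2$. Thus
\[
\int\Big(\frac D2-\sigma\Big)e^{-D\sigma_+/6}\,v^2\ud\mu\le\frac9D\|\nabla v\|_\mu^2.
\]
The weight multiplying $v^2$ is at least $D/2$ on $K$, and at least $-\frac3De^{-D^2/12}$ everywhere. Therefore
\begin{equation}\label{eq:small}
\int_Kv^2\ud\mu\le\frac{18}{D^2}\|\nabla v\|_\mu^2+\frac6{D^2}e^{-D^2/12}\|v\|_\mu^2\le\frac12\|\nabla v\|_\mu^2+\frac1{4\kappa}\|v\|_\mu^2.
\end{equation}

Now let $g$ be smooth and compactly supported. We have $\nabla^2f\succeq(\kappa^{-1}-2\cdot\mathbf 1_K)I$. Applying~\eqref{eq:small} to each partial derivative of $g$ and summing,
\[
\int\Big(\|\nabla^2g\|_F^2+\langle\nabla g,\nabla^2f\,\nabla g\rangle\Big)\ud\mu\ge\frac1{2\kappa}\int\|\nabla g\|^2\ud\mu.
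\]
This is the integrated Bakry--\'Emery criterion, which implies $C_P(\mu)\le2\kappa$~\cite[Section 4.8]{BGL}. The sampler is given by Fact~\ref{fact:prox} and Lemma~\ref{lem:start}.
\end{proof}

\begin{remark}
Let $K=\{x:\|x\|_*\le R\}$ for a norm with $\|x\|_*\le\ell\|x\|$, and put $t=(R-\E\|Z\|_*)/\ell$. By symmetry, the minimum defining $w(K)$ is attained at $b=0$. We have $|\sigma_K(x)|\ge|R-\|x\|_*|/\ell$, and any median lies within one standard deviation of the mean. It follows that $w(K)\le t+2$ if $t\le-1$, and $w(K)\ge t-2$ if $t\ge1$. For instance, the critical radius for the $\ell_1$ norm is $\sqrt{2/\pi}\,d$.
\end{remark}

\section{Hard Sampling Above the Threshold}
\label{sec:hard}

\begin{theorem}[No Fast Sampling]\label{thm:hard}
For every $\kappa>1$ there are constants $c,w_0>0$, absolute if $\kappa\ge2$, such that the following holds. Let $K$ be a convex body and let $w_0\le w\le\min\{w(K),\sqrt d\}$. There are an integer $k\ge cw^2$ and functions $f_S\in\Fam(K,\kappa)$, indexed by the sets $S\subseteq\{0,1\}^k$, with these properties.
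\begin{description}
\item[Convexity outside $K$:] All $f_S$ agree outside $K$ with one $(1/\kappa)$-strongly convex function on $\R^d$.
\item[Easy Optimization:] All $f_S$ are contracting, with step size $1$ and the same minimizer. If $K=-K$, this minimizer is $0$.
\item[Hard Sampling:] Any $\frac12$-sampler for this family makes at least $2^k/3-1$ queries.
\end{description}
\end{theorem}

The idea is to split $x=(y,z)\in\R^k\times\R^{d-k}$. The coordinates $z$ will be nearly Gaussian, so a typical sample lies well inside $K$ but far from the minimizer. For typical $z$, we flatten the dependence on $y$ and place a well at a codeword for each element of $S$. A sample must fall into one of the wells. Gradient descent is not trapped by them, because it shrinks $z$ and the wells are absent when $z$ is small.

\subsection{Hiding a Set}

We use the net built from error correcting codes in~\cite[Appendix A]{Talwar}. It provides an absolute constant $\delta\in(0,1)$ and points $c_a\in B_k(0,1)$, for $a\in\{0,1\}^k$, such that the balls $B_k(c_a,\delta)$ are disjoint. In polynomial time one can compute $c_a$ from $a$, and recover $a$ from any point of $B_k(c_a,\delta)$.

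Let $\beta(t)$ equal $1$ for $t\le0$, $1-2t^2$ on $[0,\frac12]$, $2(1-t)^2$ on $[\frac12,1]$, and $0$ for $t\ge1$. Then $|\beta'|\le2$ and $|\beta''|\le4$. The wells are given by
\[
\psi_S(y)=\sum_{a\in S}\beta\big(4\|y-c_a\|^2/\delta^2-1\big).
\]
The term for $a$ equals $1$ on $B_k(c_a,\delta/2)$ and vanishes outside $B_k(c_a,\delta/\sqrt2)$. So $0\le\psi_S\le1$, and the gradient and Hessian of $\psi_S$ have norm at most an absolute constant $C_0\ge1$.

To flatten, we use the following function of $y\in\R^k$, which depends on a parameter $\gamma\in(0,1)$:
\[
P(y)=\tfrac12\|y\|^2\,\beta\big(\tfrac\gamma4\ln(\|y\|/2)\big).
\]
We have $0\le P(y)\le\frac12\|y\|^2$, with equality on the right for $\|y\|\le2$. Also $P(y)=0$ for $\|y\|\ge\Lambda$, where $\Lambda=2e^{4/\gamma}$. The Hessian of $P$ has radial eigenvalue $\beta+\frac{3\gamma}8\beta'+\frac{\gamma^2}{32}\beta''$ and tangential eigenvalue $\beta+\frac\gamma8\beta'$. Since $\beta'\le0$, and $\beta\le\frac12$ wherever $\beta''>0$, this gives $-\gamma I\preceq\nabla^2P\preceq I$.

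Given a scale $\tau>0$ and coefficients $p,q\in(0,1]$, we set
\begin{equation}\label{eq:gadget}
\Delta=q\tau^2,\qquad k=\Big\lfloor\frac{\Delta}{4\ln(2\Lambda/\delta)}\Big\rfloor,\qquad g_S(y)=p\tau^2P(y/\tau)+\Delta\,\psi_S(y/\tau).
\end{equation}
From here on, $C$ denotes constants that depend only on $\gamma$. We have
\begin{equation}\label{eq:gbounds}
|g_S|\le C\tau^2,\qquad\|\nabla g_S\|\le C\tau,\qquad-(\gamma+qC_0)I\preceq\nabla^2g_S\preceq(p+qC_0)I.
\end{equation}
Since $k\le\tau^2$, the ball $B_k(0,\Lambda\tau)$ contains $[-2,2]^k$, so its volume is at least $(4\pi)^{k/2}$. By the choice of $k$,
\begin{equation}\label{eq:volume}
\frac{\vol\,B_k(0,\delta\tau/2)}{\vol\,B_k(0,\Lambda\tau)+\int_{\R^k}e^{-\|y\|^2/4}\ud y}\ge\frac12\Big(\frac\delta{2\Lambda}\Big)^k\ge\frac12e^{-\Delta/4}.
\end{equation}

\begin{lemma}\label{lem:wells}
Suppose that $f_S(x)=f_\emptyset(x)-\Delta\,\chi(x)\psi_S(y/\tau)$, where $0\le\chi\le1$ and $\Delta\ge8$. Suppose also that for every $a$, the set
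\[
U_a=\{x:\ y/\tau\in B_k(c_a,\delta/2),\ \chi(x)=1\}
\]
has $\mu_{f_\emptyset}(U_a)\ge e^{-3\Delta/4}$. Then for nonempty $S$, decoding $y/\tau$ from the output of a $\frac12$-sampler for $\mu_{f_S}$ gives an element of $S$ with probability at least $\frac13$. A $\frac12$-sampler that works for all $S$ makes at least $2^k/3-1$ queries.
\end{lemma}

\begin{proof}
The measure $\mu_{f_S}$ is proportional to $\mu_{f_\emptyset}$ times a weight. The weight is $1$ where $\psi_S(y/\tau)=0$, and it is $e^\Delta$ on $U_a$ for $a\in S$. So $\psi_S(y/\tau)=0$ has probability at most $e^{-\Delta/4}\le\frac16$ under $\mu_{f_S}$. This gives the first claim.

The answer to a query depends on the membership in $S$ of at most one string. Run a $T$-query sampler on $f_\emptyset$. Its queries and its output involve at most $T+1$ strings. If $a$ is not among them, the run on $f_{\{a\}}$ with the same randomness is identical and does not find $a$. Averaging over $a$ gives $(T+1)/2^k\ge\frac13$.
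\end{proof}

\subsection{Placing the Wells Inside $K$}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Translate $K$ so that $\E\,\sigma_K(Z)\le-w$. No translation is needed if $K=-K$. Let $K'=\{\sigma_K\le-3w/4\}$ and $\varrho(x)=\dist(x,K')$. The set $K'$ is convex, and it contains $0$ by Jensen's inequality. For large $w$ it has Gaussian measure at least $\frac12$. Thus $\varrho(Z)$ has median $0$, and $\E\,\varrho(Z)\le1$.

Let $\gamma=\frac14\min\{1-\frac1\kappa,\frac18\}$ and $\eps=\gamma w^2/d\le\gamma$. In~\eqref{eq:gadget} take
\[
\tau=\theta w,\qquad p=1-2\gamma,\qquad q=\gamma/(2C_0).
\]
Here $\theta$ is sufficiently small in terms of $\gamma$, and $w_0$ is sufficiently large in terms of $\gamma$ and $\theta$. Then $cw^2\le k\le d/4$ and $\Lambda\tau\le w/8$. Define
\begin{align*}
H_0(x)&=\gamma\|y\|^2+\eps\|z\|^2+\gamma\big(\varrho(x)-w/4\big)_+^2,\\
\chi(x)&=\Big(1-\beta\big(4\|z\|/\sqrt d-1\big)\Big)\cdot\beta\big(8\varrho(x)/w-3\big),\\
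f_S(x)&=\tfrac12\|x\|^2-H(x),\qquad\text{where }H(x)=H_0(x)+\chi(x)g_S(y).
\end{align*}
The cutoff $\chi$ equals $1$ if $\|z\|\ge\sqrt d/2$ and $\varrho\le3w/8$. It vanishes if $\|z\|\le\sqrt d/4$ or $\varrho\ge w/2$.

\medskip\noindent{\em Convexity outside $K$.}
The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient. Since $(\varrho-w/4)_+$ is the distance to $K'+B_d(0,w/4)$, we have $0\preceq\nabla^2H_0\preceq4\gamma I$. So $\frac12\|x\|^2-H_0$ is $(1/\kappa)$-strongly convex. It agrees with $f_S$ outside $K$, because $\sigma_K\le-w/4$ on the support of $\chi$.

\medskip\noindent{\em Smoothness.}
The gradient of $H$ is locally Lipschitz, so it suffices to show $0\preceq\nabla^2H\preceq2I$. Let primes denote derivatives along a unit vector $(u,v)\in\R^k\times\R^{d-k}$. Put
\[
Q=\|u\|^2+\frac{w^2}d\|v\|^2+\big((\varrho')^2+w\varrho''\big)\mathbf 1_{\varrho\ge3w/8}.
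\]
Outside $K'$ we have $|\varrho'|\le1$ and $0\le\varrho''\le1/\varrho$, so $Q\le5$. Differentiating $\chi$ gives $|\chi'|\le C\sqrt Q/w$ and $|\chi''|\le CQ/w^2$. By~\eqref{eq:gbounds}, we have $|g_S|\le C\theta^2w^2$ and $|g_S'|\le C\theta w\|u\|$. Hence
\[
|(\chi g_S)''-\chi g_S''|\le C\theta Q,\qquad\text{and also}\qquad-\tfrac32\gamma\|u\|^2\le\chi g_S''\le1.
\]
On the other hand,
\[
H_0''\ge2\gamma\|u\|^2+2\gamma\frac{w^2}d\|v\|^2+\Big(2\gamma(\varrho')^2+\frac\gamma4w\varrho''\Big)\mathbf 1_{\varrho\ge3w/8}.
\]
Therefore $(\gamma/4-C\theta)Q\le H''\le4\gamma+1+5C\theta$. For small $\theta$, this places $H''$ in $[0,2]$.

\medskip\noindent{\em Optimization.}
A gradient step maps $x$ to $\nabla H(x)$. Since $\nabla H_0(0)=0$, we have $\|\nabla H_0(x)\|\le4\gamma\|x\|$. Also $\|\nabla(\chi g_S)\|\le C\theta w$, and $\|x\|\ge\sqrt d/4\ge w/4$ on the support of $\chi$. So $\|\nabla H(x)\|\le\frac12\|x\|$.

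\medskip\noindent{\em Sampling.}
We check the hypothesis of Lemma~\ref{lem:wells}. We have
\[
f_\emptyset(x)=(1-2\gamma)\Big[\tfrac12\|y\|^2-\chi(x)\tau^2P(y/\tau)\Big]+\tfrac12(1-2\eps)\|z\|^2-\gamma\big(\varrho(x)-w/4\big)_+^2.
\]
The bracket is nonnegative. It vanishes on each $U_a$, and it equals $\frac12\|y\|^2$ when $\|y\|\ge\Lambda\tau$. We absorb the middle term by treating $z$ as a Gaussian vector of covariance $I/(1-2\eps)$, whose normalizing constant will cancel. Coupling $z$ with the last $d-k$ coordinates of $Z$ gives
\[
\E\,\varrho(0,z)\le\E\,\varrho(Z)+\sqrt k+2\eps\sqrt d\le1+\theta w+2\gamma w\le w/8.
\]
Let $T=(\varrho(0,z)-w/8)_+$. Then $\Pr[T>t]\le e^{-15t^2/32}$, so $\E\,e^{2\gamma T^2}\le2$. Since $\varrho$ is $1$-Lipschitz,
\[
\big(\varrho(y,z)-w/4\big)_+^2\le2\big(\|y\|-w/8\big)_+^2+2T^2.
\]
The first term on the right vanishes for $\|y\|\le\Lambda\tau$, and $\frac12-3\gamma\ge\frac14$. So the total mass of $e^{-f_\emptyset}$ is at most twice the denominator in~\eqref{eq:volume}.

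For the mass of $U_a$, note that $\|z\|\ge\sqrt d/2$ and $\varrho(0,z)\le w/4$ both hold with probability at least $\frac12$. On this event $\chi(y,z)=1$ for all $\|y\|\le2\tau$. So $U_a$ has mass at least half the numerator in~\eqref{eq:volume}. Thus $\mu_{f_\emptyset}(U_a)\ge\frac18e^{-\Delta/4}\ge e^{-3\Delta/4}$, and Lemma~\ref{lem:wells} applies.
\end{proof}

\begin{remark}
A different assumption, used in~\cite{Eberle,Cheng}, is that $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge m\|x-x'\|^2$ whenever $\|x-x'\|\ge R$. Each $f_S$ is a $w$-Lipschitz perturbation of a $\frac78$-strongly convex function, so it satisfies this assumption with $m=\frac12$ and $R=6w$. Under that assumption, therefore, $\exp(\Omega(\min\{LR^2,d\}))$ queries really are necessary.
\end{remark}

\subsection{From Queries to NP-Hardness}

The same construction rules out samplers that are given a program for $f$.

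\begin{theorem}[No Fast Sampling: Computational]\label{thm:np}
Fix $\kappa>1$ and $\alpha\in(0,\frac12]$, and let $R=\sqrt d+d^\alpha$. Unless $NP=RP$, there is no polynomial time $\frac12$-sampler for efficiently computable contracting functions in $\Ma(R,\kappa)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $K=B_d(0,R)$ and $w=d^\alpha$. Its first two properties show that $f_S\in\Ma(R,\kappa)$. Given a 3SAT formula, choose $d$ polynomially large so that $k$ is at least the number of variables, and pad with unused variables. Let $S$ be the set of satisfying assignments. Here $\varrho(x)=(\|x\|-R+3w/4)_+$. To evaluate $\psi_S$, we decode one point and test one assignment. So $f_S$ and its gradient can be computed to $t$ bits in time $\poly(d,t)$. If the formula is satisfiable, Lemma~\ref{lem:wells} turns a sample into a satisfying assignment with probability at least $\frac13$.
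\end{proof}

\begin{remark}
Decoding still succeeds if the sample is moved by a distance of at most $\delta\tau/4$. The reduction therefore applies to samplers with finite precision output.
\end{remark}

\section{Tight Bounds for a Ball}
\label{sec:ball}

For the family of Ma et al.\ we can match the lower bound above the threshold, with no dependence on $\kappa$ in the exponent.

\begin{theorem}[Complexity of $\Ma(R,\kappa)$]\label{thm:ball}
Let $w=(R-\sqrt d)_+$.
\begin{description}
\item[Upper bound:] Every $f\in\Ma(R,\kappa)$ has $C_P(\mu_f)=O(\kappa e^{5w^2})$. One can $\eta$-sample from $\mu_f$ in time $e^{6w^2}\poly(d,\kappa,\ln\frac1\eta)$.
\item[Lower bound:] If $\kappa\ge2$ and $\min\{w^2,d\}$ exceeds an absolute constant, then every $\frac12$-sampler makes $\exp(\Omega(\min\{w^2,d\}))$ queries on some contracting $f\in\Ma(R,\kappa)$.
\end{description}
All implied constants are absolute.
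\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:hard} for $K=B_d(0,R)$. The sampler follows from the Poincar\'e inequality by Fact~\ref{fact:prox} and Lemma~\ref{lem:start}. To prove that inequality we may increase $R$, so assume $R=\sqrt d+w$.

Let $V(x')$ be the supremum of the right side of~\eqref{eq:tangent} over $\|x\|\ge R$. Then $V$ is $(1/\kappa)$-strongly convex and equals $f$ outside the ball. Inside the ball $V$ and $f$ may be far apart, so we compare them only through the outside. For a unit vector $\omega$, let $p_\omega(r)=r^{d-1}e^{-f(r\omega)}$. Since $\|\nabla f(x)\|\le\|x\|$,
\begin{equation}\label{eq:ray}
(\ln p_\omega)'(r)\ge\frac{d-1}r-r,\qquad\text{and}\qquad V(r\omega)\ge f(R\omega)-R(R-r)\quad\text{for }r\le R.
\end{equation}
Fix a smooth, compactly supported $g$, and let $\mathcal E=\int\|\nabla g\|^2e^{-f}$.

We first bound the fluctuations of $g$ outside the ball. Let $n=d-3$ and $a(r)=(r/R)^ne^{R(R-r)}$. Using the inequality $t^2-1-2\ln t\le2(t-1)^2$ for $t\ge1$, we get
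\[
\max a=\exp\big(R^2-n-n\ln(R^2/n)\big)\le e^{2(R-\sqrt n)^2}\le e^{2(w+1)^2}.
\]
Stirling's bound gives $\int_0^\infty a=e^{R^2}n!/R^{2n+1}\le3\max a$. Put $M=3e^{2(w+1)^2}$ and $T(r)=R+\frac1M\int_r^Ra$. Then $T$ maps $[0,R]$ into $[R,R+1]$, fixes $R$, and has $|T'|\le1$.

Define $G=g$ outside the ball and $G(r\omega)=g(T(r)\omega)$ inside it. For $r<R$ we have
\[
\|\nabla G(r\omega)\|\le\frac{2R}r\|\nabla g(T(r)\omega)\|,\qquad r^{d-1}e^{-V(r\omega)}\le\frac{r^2}{R^2}\,a(r)\,p_\omega(R).
\]
By~\eqref{eq:ray}, $p_\omega(R)\le e^{2(w+2)}p_\omega(s)$ for $s\in[R,R+1]$. Substituting $s=T(r)$ on each ray now gives
\[
\int_{\|x\|<R}\|\nabla G\|^2e^{-V}\le4Me^{2(w+2)}\mathcal E.
\]
The function $G$ is bounded and locally Lipschitz away from the origin, and its gradient is square integrable. So the Poincar\'e inequality for $\mu_V$ applies to it. With $\bar g=\int G\ud\mu_V$, we obtain
\begin{equation}\label{eq:outside}
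\mathcal V:=\int_{\|x\|\ge R}(g-\bar g)^2e^{-f}\le\int(G-\bar g)^2e^{-V}\le\kappa\big(1+4Me^{2(w+2)}\big)\mathcal E.
\end{equation}

We next treat the inside of the ball, one ray at a time. By~\eqref{eq:ray}, the ratio $p_\omega/h$ is nondecreasing, where $h$ is as in Lemma~\ref{lem:chi}. That lemma gives $\int_0^rp_\omega\le Np_\omega(r)$ for $r\le R+1$, with $N=3e^{(w+2)^2}$. For a Lipschitz function $u$ with $u(R+1)=0$, integration by parts yields
\[
\int_0^{R+1}u^2p_\omega\le2N\int_0^{R+1}|uu'|\,p_\omega,\qquad\text{and hence}\qquad\int_0^{R+1}u^2p_\omega\le4N^2\int_0^{R+1}(u')^2p_\omega.
\]
Take $u(r)=\min\{1,R+1-r\}\cdot(g(r\omega)-\bar g)$ and integrate over $\omega$. This gives
\[
\int_{\|x\|<R}(g-\bar g)^2e^{-f}\le8N^2(\mathcal E+\mathcal V).
\]
Together with~\eqref{eq:outside}, it shows that $C_P(\mu_f)=O(\kappa e^{4w^2+14w})=O(\kappa e^{5w^2})$.
\end{proof}

\section{A Sharp Threshold for All Smooth Functions}
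\label{sec:smooth}

We now drop every convexity assumption and work on the unit ball.

\begin{theorem}[Threshold at $\lambda=d/2$]\label{thm:smooth}
Let $w=(\sqrt{2\lambda}-\sqrt d)_+$.
\begin{description}
\item[Upper bound:] For every $f\in\Fsm$, one can $\eta$-sample from $\mu_{\lambda f}$ in time
\[
e^{2w^2}\poly\big(d,\lambda,\ln(2+\|\nabla f(0)\|),\ln\tfrac1\eta\big).
\]
\item[Lower bound:] If $\min\{w^2,d\}$ exceeds a large absolute multiple of $\ln d$, then every $\frac12$-sampler makes $\exp(\Omega(\min\{w^2,d\}))$ queries on some contracting $f\in\Fsm$.
\item[NP-hardness:] Fix $\alpha>0$ and let $\lambda\ge d/2+d^{1/2+\alpha}$. Unless $NP=RP$, there is no polynomial time $\frac12$-sampler for efficiently computable contracting functions in $\Fsm$.
\end{description}
\end{theorem}

\begin{proof}
The two hardness statements use Lemma~\ref{lem:wells} and are proved in Appendix~\ref{app:smooth}. For the upper bound we may assume $\lambda\ge d/2$, since we can increase $\lambda$ and scale $f$ down. Let $R=\sqrt{2\lambda}$ and $F(x)=\lambda f(x/R)$. Then $-\frac12I\preceq\nabla^2F\preceq\frac12I$ on $B_d(0,R)$, and it suffices to sample from $\mu_F$.

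The algorithm is rejection sampling. It draws $x$ from the log-concave distribution $\pi\propto\exp(-F(x)-\|x\|^2/4)$ on $B_d(0,R)$, and accepts with probability $\exp((\|x\|^2-R^2)/4)$. An accepted point has law $\mu_F$.

To bound the acceptance probability, note that $H=\|x\|^2/4-F$ is convex and that $\pi\propto e^{H(x)}e^{-\|x\|^2/2}$. For each unit vector $\omega$, the function $r\mapsto e^{H(r\omega)}+e^{H(-r\omega)}$ is even and convex, so it is nondecreasing for $r\ge0$. Under $\pi$, the density of $\|x\|$ is therefore $h$ times a nondecreasing function. The interval $[\sqrt{R^2-1},R]$ has length at least $1/(2R)$, and $h$ is decreasing on it. By Lemma~\ref{lem:chi},
\[
\pi\big(\|x\|^2\ge R^2-1\big)\ge\frac{h(R)}{2R\int_0^Rh}\ge\frac{e^{-(w+1)^2}}{6R}.
\]
Such a point is accepted with probability at least $e^{-1/4}$. So $N=O(Re^{2w^2}\ln\frac2\eta)$ trials fail with probability at most $\eta/2$. We draw each proposal using Fact~\ref{fact:lv}, with error $\eta/(2N)$.
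\end{proof}

\begin{remark}
Optimization to a small constant accuracy is NP-hard for $\Fsm$, as the functions $-\psi_S(2x)/(4C_0)$ with $k=d$ show. All three phenomena of~\cite{Talwar} thus occur within this one family. Below $\lambda=d/2$, sampling is easy and optimization is hard. Above it, sampling is hard for functions that are easy to optimize. The transition between the two is sharp.
\end{remark}

\section{Related Work}
\label{sec:related}

Bounds exponential in $LR^2$ come from reflection couplings~\cite{Eberle,Cheng}, or from combining a convex extension of $f$ with the Holley--Stroock perturbation principle~\cite{Ma}. Section~\ref{sec:ball} also starts from a convex extension. The closest earlier upper bound is that of Monmarch\'e~\cite{Monmarche}, who proves Wasserstein contraction and Poincar\'e inequalities for diffusions that contract outside a ball, when the noise is large enough. The observation that high dimension helps a diffusion leave the ball appears there. On a sphere, with $\nabla f(0)=0$, the Bakry--\'Emery criterion~\cite{BGL} gives rapid mixing for $\lambda<(d-2)/2$, which anticipates the constant in Theorem~\ref{thm:smooth}. Vempala and Wibisono~\cite{VW} give geometric conditions for sampling from non-convex sets.

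Lemma~\ref{lem:domination} is a reversed and stable form of Harg\'e's inequality~\cite{Harge}, which compares a log-concave perturbation of a Gaussian with the Gaussian itself. Its proof uses Eldan's stochastic localization~\cite{Eldan}, the Cram\'er--Rao inequality, and a martingale comparison of the kind used by Eldan and Lehec~\cite{EldanLehec}. Chewi and Pooladian~\cite{CP} used the Cram\'er--Rao inequality to exploit an upper bound on the Hessian in their proof of Caffarelli's contraction theorem.

Lower bounds that hide a mode appear in~\cite{GLR,HeZhang}, and the use of codes to turn such bounds into NP-hardness is taken from~\cite{Talwar}. He and Zhang~\cite{HeZhang} determine the query complexity, up to a constant in the exponent, given only smoothness and a bound on the second moment. It is exponential in $d$. Holzm\"uller and Bach~\cite{HB} study rates of convergence in fixed dimension. Zhou and Suzuki~\cite{ZS} prove lower bounds under a log-Sobolev inequality.

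Sharp computational thresholds are well known for discrete models, beginning with the hard-core model~\cite{Weitz,Sly}. The nearest analogue of Theorem~\ref{thm:smooth} is the spectral threshold for Ising models~\cite{EKZ}. Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV} prove hardness there outside a window of relative width $N^{-1/2+\eps}$ for $N$ spins, which is the same scale that we find.

\begin{thebibliography}{99}
\small
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. {\em COLT}, 2022.
\bibitem{Cheng} X.~Cheng, N.~Chatterji, Y.~Abbasi-Yadkori, P.~Bartlett and M.~Jordan. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648, 2018.
\bibitem{CP} S.~Chewi and A.-A.~Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. {\em Comptes Rendus Math\'ematique}, 2023.
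\bibitem{Eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. {\em Probab. Theory Related Fields}, 2016.
\bibitem{Eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geom. Funct. Anal.}, 2013.
\bibitem{EKZ} R.~Eldan, F.~Koehler and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. {\em Probab. Theory Related Fields}, 2022.
\bibitem{EldanLehec} R.~Eldan and J.~Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. {\em Geometric Aspects of Functional Analysis}, 2014.
\bibitem{GSV} A.~Galanis, D.~\v{S}tefankovi\v{c} and E.~Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.
\bibitem{GLR} R.~Ge, H.~Lee and A.~Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. {\em NeurIPS}, 2018.
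\bibitem{Harge} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. {\em Probab. Theory Related Fields}, 2004.
\bibitem{HeZhang} Y.~He and C.~Zhang. On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200, 2025.
\bibitem{HB} D.~Holzm\"uller and F.~Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.
\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. {\em COLT}, 2021.
\bibitem{LeeV} Y.~T.~Lee and S.~Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture: an improved lower bound for expansion. {\em FOCS}, 2017.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. {\em FOCS}, 2006.
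\bibitem{Ma} Y.-A.~Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~Jordan. Sampling can be faster than optimization. {\em PNAS}, 2019. arXiv:1811.08413.
\bibitem{Monmarche} P.~Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity. {\em Annales Henri Lebesgue}, 2023.
\bibitem{Sly} A.~Sly. Computational transition at the uniqueness threshold. {\em FOCS}, 2010.
\bibitem{Talwar} K.~Talwar. Computational separations between sampling and optimization. {\em NeurIPS}, 2019. arXiv:1911.02074.
\bibitem{VW} S.~Vempala and A.~Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. {\em STOC}, 2006.
\bibitem{ZS} H.~Zhou and T.~Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
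\end{thebibliography}

\appendix

\section{Deferred Proofs}
\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Assume $f(0)=0$. On $B_d(0,R)$ we have $\|\nabla f\|\le2R$, and so $f\ge-2R^2$. For $r=\|x\|\ge R$, strong convexity along the ray through $x$ gives
\[
f(x)\ge-2R^2-2R(r-R)+\frac{(r-R)^2}{2\kappa}\ge-6\kappa R^2+\frac{(r-R)^2}{4\kappa}.
\]
In both cases $f(x)\ge\|x\|^2/(8\kappa)-7\kappa R^2$, so $\int e^{-f}\le e^{7\kappa R^2}(8\pi\kappa)^{d/2}$. By smoothness, $f(x)\le\frac12\|x+\nabla f(0)\|^2$. The ratio of the two densities is therefore at most $(2\pi)^{-d/2}\int e^{-f}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
The function $\ln h$ is maximized at $r_0=\sqrt{d-1}$. Its second derivative is at most $-1$ everywhere, and at least $-2$ beyond $r_0$. If $r\le r_0$, then $h(s)\le h(r)e^{-(r-s)^2/2}$ for $s\le r$, so $\int_0^rh\le\sqrt{\pi/2}\,h(r)$. If $r>r_0$, then $\int_0^rh\le\sqrt{2\pi}\,h(r_0)\le\sqrt{2\pi}\,h(r)e^{(r-r_0)^2}$.
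\end{proof}

\section{Hard Smooth Functions on the Unit Ball}
\label{app:smooth}

We prove the hardness statements of Theorem~\ref{thm:smooth}. If $f$ is hard at inverse temperature $\lambda'\le\lambda$, then $(\lambda'/\lambda)f$ is hard at $\lambda$, and scaling preserves the contracting property. So we may assume $w\le\sqrt d/20$. Let $R=\sqrt{2\lambda}=\sqrt d+w$ and $\eps=1-d/R^2$. Then $\eps\le\frac1{10}$ and $\eps^2d\ge0.9w^2$. As in Section~\ref{sec:smooth}, it suffices to build functions $F_S$ on $B_d(0,R)$ whose Hessians have norm at most $\frac12$.

Let $\gamma=\frac1{32}$, and let $\theta$ be a sufficiently small absolute constant. In~\eqref{eq:gadget} take $\tau=\theta\sqrt{\eps d}$ and $q=\gamma\eps/C_0$. This fixes $\Delta=\gamma\theta^2\eps^2d/C_0$ and $k=\Omega(w^2)$. Put
\[
n=d-k-1\ge\frac{3d}4,\qquad p=\frac n{R^2}+\frac\eps2-2\gamma.
\]
Then $\frac12\le p\le1-\frac\eps2-2\gamma$. Define $\chi(x)=1-\beta(4\|z\|/\sqrt d-1)$ and
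\[
F_S(x)=\tfrac14\|x\|^2-H(x),\qquad\text{where }H(x)=\gamma\|y\|^2+\tfrac\eps4\|z\|^2+\chi(x)g_S(y).
\]

\medskip\noindent{\em Smoothness.}
We need $0\preceq\nabla^2H\preceq I$. By~\eqref{eq:gbounds}, the matrix $A=2\gamma I+\chi\nabla^2g_S$ has eigenvalues in $[\frac\gamma2,1-\frac\eps4]$. Along a unit vector $(u,v)$ we have $|\chi'|\le C\|v\|/\sqrt d$ and $|\chi''|\le C\|v\|^2/d$. Hence
\[
\Big|H''-\langle u,Au\rangle-\tfrac\eps2\|v\|^2\Big|\le C\theta\sqrt\eps\,\|u\|\|v\|+C\theta^2\eps\|v\|^2.
\]
Using $\sqrt\eps\|u\|\|v\|\le\|u\|^2+\eps\|v\|^2$ gives $H''\ge0$. Using $\sqrt\eps\|u\|\|v\|\le\eps\|u\|^2+\|v\|^2$ gives $H''\le1$.

\medskip\noindent{\em Optimization.}
A gradient step of size $2$ maps $x$ to $2\nabla H(x)$. We have $\|\nabla(\chi g_S)\|\le C\theta\sqrt d$, and $\|x\|\ge\sqrt d/4$ on the support of $\chi$. So $\|2\nabla H(x)\|\le(\frac18+C\theta)\|x\|\le\frac12\|x\|$.

\medskip\noindent{\em Sampling.}
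We have
\[
F_\emptyset(x)=\Big[(\tfrac14-\gamma)\|y\|^2-\chi(x)\,p\tau^2P(y/\tau)\Big]+\tfrac14(1-\eps)\|z\|^2.
\]
We integrate over $z$ in polar coordinates and drop the area of the unit sphere, which will cancel. The radial weight $r^ne^{-(1-\eps)r^2/4}$ is increasing on $[0,R]$, because $n\ge(1-\eps)R^2/2=d/2$. When $\|y\|^2=t$, the radius is at most $r_t=\sqrt{R^2-t}$. The logarithm of the weight at $r_t$ is
\[
J(t)=\frac n2\ln(R^2-t)-\frac{1-\eps}4(R^2-t).
\]
This function is concave, and $p$ was chosen so that $J'(0)=\frac14-\gamma-\frac p2$. The bracket in $F_\emptyset$ is therefore at least $J'(0)t$. It equals $J'(0)t$ on each $U_a$, and it equals $J'(0)t+pt/2$ when $\|y\|\ge\Lambda\tau$. Since $J(t)-J'(0)t\le J(0)$ and $p\ge\frac12$, the total mass of $e^{-F_\emptyset}$ is at most $Re^{J(0)}$ times the denominator in~\eqref{eq:volume}.

Now let $y/\tau\in B_k(c_a,\delta/2)$, so that $t\le4\tau^2\le R^2/2$. The inequality $\ln(1-s)\ge-s-s^2$ for $0\le s\le\frac12$ gives
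\[
J(t)-J'(0)t\ge J(0)-8\tau^4/d.
\]
The interval $[r_t-1/R,r_t]$ lies in $[R/2,R]$. On it, $\chi=1$ and the logarithmic derivative of the radial weight is at most $2R$. So $U_a$ has mass at least $R^{-1}e^{J(0)-2-8\tau^4/d}$ times the numerator in~\eqref{eq:volume}. It follows that
\[
\mu_{F_\emptyset}(U_a)\ge\frac1{2e^2R^2}\,e^{-8\tau^4/d}\,e^{-\Delta/4}.
\]
For small $\theta$ we have $8\tau^4/d=8\theta^4\eps^2d\le\Delta/4$. Since $w^2$ exceeds a large multiple of $\ln d$, we also have $\ln(2e^2R^2)\le\Delta/4$. Thus $\mu_{F_\emptyset}(U_a)\ge e^{-3\Delta/4}$, and Lemma~\ref{lem:wells} gives the query lower bound.

Finally, if $\lambda\ge d/2+d^{1/2+\alpha}$, then $k=d^{\Omega(1)}$. Taking $S$ to be the set of satisfying assignments of a 3SAT formula gives NP-hardness, exactly as in the proof of Theorem~\ref{thm:np}.\qed

\end{document}
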